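\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[scale=0.72]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\scp}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Run}{Run}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{Slab Bregman-Kaczmarz: Recovery at the Hellinger Rate\\ under Unknown Symmetric Log-Concave Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
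\maketitle

\begin{abstract}
We study consistent linear systems under independent noise, where every access to an equation returns a new noisy value of its right-hand side. Tondji, Tondji and Lorenz recovered the exact solution from $k$ such values at the rate $k^{-1/2}$ and asked whether this can be accelerated. We answer the question for noise with a symmetric log-concave density that is common to all equations. The best rate is given by the Hellinger modulus $\omega$ of the density. It lies between $k^{-1}$ and $k^{-1/2}$, and it is $o(k^{-1/2})$ exactly when the Fisher information is infinite.

Our method replaces the hyperplanes of the Bregman-Kaczmarz method by slabs whose widths are learned from the residuals. Suppose that the rows have norm at most one and that the usual error bound holds with a known constant $\gamma$. After a burn-in, the error is $\mathcal{O}(\gamma^{-1/2}\omega(1/(\gamma k)))$ with probability at least $4/5$, with no knowledge of the density and no logarithmic loss. If the matrix has rank $n$, every method has worst-case error at least of order $\sqrt n\,\omega(n/k)$, even if it knows the density and selects rows adaptively. The upper bound is therefore optimal for well-conditioned systems. A variant recovers $s$-sparse vectors from random sign equations with error $\mathcal{O}(\omega(s\ln n/k))$, which is optimal for $s\le\sqrt n$.
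\end{abstract}

\noindent\textbf{Keywords:} Randomized Bregman-Kaczmarz method, independent noise, Hellinger modulus, adaptive estimation, minimax rates

\medskip
\noindent\textbf{AMS Classification:} 65F10, 15A29, 62C20, 62L20

\section{Introduction}

A discretized linear inverse problem asks for a vector $\hat x$ given noisy values of $b=\bA\hat x$. When $\bA$ has very many rows, or when the equations arrive one at a time, one uses row-action methods, which descend from the work of Kaczmarz~\cite{Kac}. The Bregman-Kaczmarz method~\cite{LSW,SL} is the member of this family that computes
\begin{equation}\label{eq:PB}
\hat x=\operatorname*{arg\,min}_{x\in\RR^n} f(x)\quad\text{subject to}\quad \bA x=b
\end{equation}
for a strongly convex $f$. Tondji, Tondji and Lorenz~\cite{TTL} showed that a suitable stepsize makes it converge to $\hat x$ itself, provided that every access to $b$ carries fresh noise. Their error decays like $k^{-1/2}$, and they close by asking how this rate can be accelerated.

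For Gaussian noise it cannot, by the Cram\'er-Rao bound. For uniform noise of known width, the rate $k^{-1}$ is known in the Euclidean case~\cite{RG,Pow}. In this article we determine the rate for every symmetric log-concave noise density, including its dependence on the dimension for well-conditioned systems. We give a single row-action method that reaches this rate without being told the density.

\subsection{Problem statement}\label{sec:problem}

We work under the following assumptions.
\begin{enumerate}
\item The matrix $\bA\in\RR^{m\times n}$ has rows $a_1,\dots,a_m$, and $b$ lies in its range. Rows are sampled with probabilities $\pi_i>0$, and $a$ denotes a random row. The weighted residual is
\[
\rho(x)=\Big(\sum_{i}\pi_i(\scp{a_i}{x}-b_i)^2\Big)^{1/2}.
\]
\item A measurement of row $i$ returns $\tilde b=b_i+\eps$. The noise $\eps$ is independent of everything before it and of $i$. It has an even, log-concave density $p$ with variance $\sigma^2$.
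\item One of the following two settings holds.
\begin{itemize}
\item[(E)] \emph{Error bound.} We have $\norm{a_i}_2\le1$, the function $f:\RR^n\to\RR$ is $1$-strongly convex, and $\hat x$ solves~\eqref{eq:PB}. For a known $\gamma\in(0,1]$, the Bregman distance satisfies
\begin{equation}\label{eq:EB}
\gamma D_f^{x^*}(x,\hat x)\le\rho(x)^2\qquad\text{for all }x^*\in\partial f(x)\cap\mathcal R(\bA^\top).
\end{equation}
\item[(S)] \emph{Sparsity.} We have $n\ge3$, $\norm{a_i}_\infty\le1$ and $\EE[aa^\top]\succeq\mu I$, and $b=\bA\hat x$ for a vector $\hat x$ with at most $s$ nonzero entries. The numbers $\mu>0$ and $s\ge1$ are known, and we put $\gamma=\mu/(30s\ln n)$.
\end{itemize}
\end{enumerate}

The bound~\eqref{eq:EB} is the one used in~\cite{TTL}. It holds, for instance, for $f(x)=\lambda\norm x_1+\frac12\norm x_2^2$ with $\lambda\ge0$, see~\cite[Lemma~3.1]{SL}. If the noise in row $i$ is $\norm{a_i}_2\eps$, then normalizing the equations and taking $\pi_i\propto\norm{a_i}_2^2$ turns the single-row setting of~\cite{TTL} into (E). In this normalization their bound on $\EE\norm{x_k-\hat x}_2^2$ is asymptotically $4\sigma^2/(\gamma^2k)$.

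Our rates are expressed through the squared Hellinger distance between the noise and its translate, and through the \emph{Hellinger modulus}~\cite{DL}:
\[
H^2(t)=\frac12\int\Big(\sqrt{p(z+t)}-\sqrt{p(z)}\Big)^2dz,\qquad \omega(u)=\sup\{t\ge0: H^2(t)\le u\}.
\]
Here are three standard examples (cf.~\cite{IH}).
\begin{itemize}
\item For Gaussian noise, $\omega(u)\asymp\sigma\sqrt u$.
\item For uniform noise on $[-1,1]$, which models quantization, $\omega(u)=2u$.
\item For $p(z)\propto(1-z^2)_+^{\alpha-1}$, one has $\omega(u)\asymp u^{1/\alpha}$ if $1<\alpha<2$, and $\omega(u)\asymp\sqrt{u/\ln(1/u)}$ if $\alpha=2$.
\end{itemize}

\subsection{The slab Bregman-Kaczmarz method}

Let $S_\tau(z)=\sign(z)(|z|-\tau)_+$ be soft shrinkage. A \emph{slab score} is a mixture $\psi=\int S_\tau\,w(d\tau)$, where $w$ is a measure on $[0,\infty)$ of mass at most one. Equivalently, $\psi$ is odd and Lipschitz, and on $(0,\infty)$ its derivative is nondecreasing with values in $[0,1]$. One step samples a row $a$, measures $\tilde b$ and sets
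\begin{equation}\label{eq:step}
x_{k+1}^*=x_k^*-\eta\,\psi\big(\scp{a}{x_k}-\tilde b\big)\,a,\qquad x_{k+1}=\nabla f^*(x_{k+1}^*).
\end{equation}
For $\psi=S_0$ this is the usual relaxed method. For $f=\frac12\norm\cdot_2^2$, a unit row, $\eta=1$ and $\psi=S_\tau$, it is the orthogonal projection onto the slab $\{x:|\scp ax-\tilde b|\le\tau\}$.

To see why slabs help, take uniform noise on $[-1,1]$ and $\tau=1-u$. Near the solution, a step is made with probability $u$, so the contraction slows down by the factor $u$. The injected variance, however, drops to $u^3/3$.

Algorithm~\ref{alg:run} is the building block for what follows. In setting (E), every point is passed on together with its dual variable.

\begin{algorithm}[ht]
\caption{$\Run(x,\psi,\eta,T)$}\label{alg:run}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a point $x$, a slab score $\psi$, a stepsize $\eta\in(0,\frac12]$ and a length $T$.
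\STATE In setting (E), let $x_0^*\in\partial f(x)\cap\mathcal R(\bA^\top)$ be the dual variable of $x$.
\STATE In setting (S), let $\bar x$ keep the $s$ entries of $x$ of largest modulus and be zero elsewhere. Put $f=\frac{e^2\ln n}{2}\norm{\cdot-\bar x}_q^2$ with $q=1+1/\ln n$, and put $x_0^*=0$.
\STATE Set $x_0=\nabla f^*(x_0^*)$ and draw $N$ uniformly from $\{0,\dots,T-1\}$.
\STATE Perform $N$ steps of~\eqref{eq:step}.
\RETURN $x_N$
\end{algorithmic}
\end{algorithm}

\subsection{Related work}

\paragraph{Randomized Kaczmarz with noise.}
The randomized method converges linearly on consistent systems~\cite{SV}, and with a fixed noisy right-hand side it stalls at a noise-dependent distance~\cite{Nee}. Marshall and Mickelin~\cite{MM} derived a stepsize for independent errors that gives the rate $k^{-1/2}$, and~\cite{TTL} carried it over to Bregman distances and blocks. Averaged steps and noise-aware weights improve the constant~\cite{TMT}. All of these updates are linear in the residual, and their bounds see only the size of the noise. Quantile methods~\cite{HNRS,BCC,SR} discard the largest residuals in order to resist corruptions. Slab steps discard the smallest ones.

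\paragraph{Bounded noise.}
Projection onto slabs is due to Rangan and Goyal~\cite{RG}, who assume that the noise bound is known. Powell~\cite{Pow} proved a mean squared error of order $k^{-2}$ for their method under uniform noise. For uniform noise and rows from the unit sphere, Powell and Whitehouse~\cite{PW} obtained the order $n^3/k^2$ for consistent reconstruction. Yi and Neykov~\cite{YN} studied the Chebyshev estimator and a sparse version of it, also under uniform noise.

\paragraph{Adaptation to the noise law.}
Applying a nonlinear score to the residual is classical in stochastic approximation~\cite{PT}. When the Fisher information is finite, asymptotically efficient estimators exist that do not know the density~\cite{Sto,Bic}. One such construction weights order statistics by estimated spacings~\cite{Sac}, and our weights are in that spirit. Feng et al.~\cite{FKXS} learn a convex regression loss in the $k^{-1/2}$ regime.

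The closest results on faster rates concern a scalar location parameter. Kao, Xu and Zhang~\cite{KXZ} adapt to compactly supported symmetric noise up to logarithms. Compton and Valiant~\cite{CV} reach the Hellinger modulus up to polylogarithmic factors for mixtures of symmetric log-concave densities with a common center. They also show that this is impossible for general symmetric unimodal densities. One could apply a scalar estimator to each $b_i$, but this needs $k\ge m$ and gives entrywise errors of order $\omega(m/k)$. Our bounds do not contain $m$, and our method never relies on seeing a row twice. We are not aware of an earlier estimator for linear systems that attains $\sqrt n\,\omega(n/k)$ over all symmetric log-concave densities.

\subsection{Contribution}

Under the assumptions of Section~\ref{sec:problem}, we prove the following.
\begin{itemize}
\item If $p$ is known, then in setting (E) an explicit sequence of slab scores gives a mean squared error of order $\gamma^{-1}\omega(1/(\gamma k))^2$, up to a linearly decaying term (Theorem~\ref{th:known}).
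\item If $p$ and $\sigma$ are unknown, then Algorithm~\ref{alg:main} reaches $\rho(x)\le C\omega(1/(\gamma k))$ with probability at least $4/5$ after a burn-in, in both settings. The constant $C$ is absolute. This is our main result (Theorem~\ref{th:main}).
\item We prove lower bounds for methods that know $p$ (Theorem~\ref{th:lower}). They match the upper bounds for well-conditioned matrices, and for random sign matrices with $s\le\sqrt n$ (Corollary~\ref{cor:minimax}).
\item Symmetry cannot simply be dropped when the density is unknown (Remark~\ref{rem:sym}).
\end{itemize}

\subsection{Outline}

Section~\ref{sec:notions} collects facts on Bregman distances and log-concave noise. Section~\ref{sec:conv} analyzes slab steps and treats a known density. Section~\ref{sec:adapt} shows how to learn the slabs from the data. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} concludes.

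\section{Notation and basic notions}\label{sec:notions}

The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

For $x^*\in\partial f(x)$, the Bregman distance is
\[
D_f^{x^*}(x,y)=f(y)-f(x)-\scp{x^*}{y-x}=f^*(x^*)-\scp{x^*}{y}+f(y).
\]
If $f$ is $1$-strongly convex with respect to a norm $\norm\cdot$, then $D_f^{x^*}(x,y)\ge\frac12\norm{x-y}^2$, and $f^*$ is $1$-smooth with respect to the dual norm $\norm\cdot_*$. Let $x=\nabla f^*(x^*)$, $\norm a_*\le1$ and $v\in\RR$. Smoothness shows that replacing $x^*$ by $x^*-va$ changes $D=D_f^{x^*}(x,\hat x)$ to a value $D^+$ with
\begin{equation}\label{eq:smooth}
D^+\le D-v\scp a{x-\hat x}+v^2/2.
\end{equation}
This applies in setting (E) with the Euclidean norm. It applies in setting (S) with the $\ell_1$-norm. Indeed, $\frac12\norm\cdot_q^2$ is $(q-1)$-strongly convex with respect to $\norm\cdot_q$ by~\cite{BCL}, and $\norm\cdot_1\le e\norm\cdot_q$.

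The density $p$ is positive and continuous on an interval $(-R,R)$ with $R\le\infty$, and it vanishes outside its closure. Let $U(\tau)=\PP(|\eps|>\tau)$, and let $Q:(0,1]\to[0,R)$ be the inverse of $U$. We define the \emph{hazard rate} and the \emph{decay length at level $u$} by
\[
h(\tau)=\frac{2p(\tau)}{U(\tau)},\qquad \ell(u)=\frac1{h(Q(u))},
\]
and we put $h=\infty$ on $[R,\infty)$. Note that $U(|\eps|)$ is uniformly distributed. Among intervals of a given length, the centered one has the largest probability under $p$. Hence
\begin{equation}\label{eq:anderson}
\PP(|t+\eps|>\tau)\ge U(\tau)\qquad\text{for all }t\in\RR.
\end{equation}

\begin{lemma}\label{lem:noise}
The function $h$ is nondecreasing. For $0<v\le u\le1$,
\begin{gather}
\tfrac vu\,\ell(u)\le\ell(v)\le\ell(u),\label{eq:ell}\\
\big(1-\tfrac vu\big)\ell(u)\le Q(v)-Q(u)\le\ell(u)\ln\tfrac uv.\label{eq:spacing}
\end{gather}
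Every slab score satisfies
\begin{equation}\label{eq:hardy}
\EE\,\psi(\eps)^2\le4\,\EE\big[\psi'(|\eps|)^2/h(|\eps|)^2\big].
\end{equation}
In particular, $\sigma\le2\ell(1)$.
\end{lemma}

\begin{proof}
We have $1/h(\tau)=\int_0^\infty p(\tau+y)/p(\tau)\,dy$, and the integrand is nonincreasing in $\tau$ by log-concavity. So $h$ and $\ell$ are nondecreasing. The function $\ell(u)/u=1/(2p(Q(u)))$ is nonincreasing, which gives~\eqref{eq:ell}. Integrating $Q'(u)=-\ell(u)/u$ gives~\eqref{eq:spacing}.

The bound~\eqref{eq:hardy} is Hardy's inequality. We write
\[
\EE\psi(\eps)^2=\int_0^R2\psi\psi'U\,dy=2\,\EE\big[(\psi\psi'/h)(|\eps|)\big]
\]
and apply the Cauchy-Schwarz inequality. The last claim is the case $\psi=S_0$.
\end{proof}

Let $\mathcal I=4\norm{(\sqrt p)'}_{L^2}^2$ be the Fisher information, with $\mathcal I=\infty$ if $\sqrt p\notin W^{1,2}(\RR)$.

\begin{lemma}\label{lem:hell}
Let $0<u\le u'\le\frac12$ and $t,\theta\ge0$.
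\begin{enumerate}
\item[(a)] The function $B=-\ln(1-H^2)$ is convex, $H^2$ is nondecreasing on $[0,\infty)$, and $H^2(\omega(u))=u$. Moreover, $\omega(u')\le2(u'/u)\,\omega(u)$.
\item[(b)] If $H^2(t)\le\frac12$, then $H^2(\theta t)\le4(\theta+\theta^2)H^2(t)$.
\item[(c)] We have $\omega(u)\le\min\{6\sigma,16\sigma\sqrt u\}$, and $\omega(u)^2/u\to8/\mathcal I$ as $u\to0$.
\item[(d)] For every $v\in(0,1]$,
\[
H^2(t)\le\frac{t^2}4\int_v^1\frac{dy}{\ell(y)^2}+\frac{tv}{\ell(v)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $1-H^2(t)=\int\sqrt{p(z+t)p(z)}\,dz$ is log-concave by Pr\'ekopa's theorem~\cite{Pre}. It is even and continuous, equals one only at $t=0$, and tends to zero. This proves the first three claims. Since $B(t)/t$ is nondecreasing, $\omega(u')/\omega(u)\le\ln(1-u')/\ln(1-u)\le2u'/u$.

(b) For $\theta\le1$ we have $H^2(\theta t)\le B(\theta t)\le\theta B(t)\le2\theta H^2(t)$. For $\theta\ge1$, the triangle inequality in $L^2$ gives
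\begin{equation}\label{eq:subadd}
H(\theta t)\le\lceil\theta\rceil H(t)\le2\theta H(t).
\end{equation}

(c) Split the integral in (a) at $z=-t/2$ and apply the Cauchy-Schwarz inequality to both parts. This gives $1-H^2(t)\le2\,\PP(\eps>t/2)^{1/2}\le2\sqrt2\,\sigma/t$, so $\omega(\frac12)\le4\sqrt2\,\sigma$. By~\eqref{eq:subadd} with $t=\omega(u)$ and $\theta t=\omega(\frac12)$, we get $\omega(u)\le\sqrt{8u}\,\omega(\frac12)\le16\sigma\sqrt u$. Finally, Plancherel's theorem gives $2H^2(t)/t^2\to\mathcal I/4$, by dominated convergence if $\mathcal I<\infty$ and by Fatou's lemma otherwise.

(d) Let $\tau=Q(v)$ and write $\sqrt p=g_1+g_2$ with $g_2=\min\{\sqrt p,\sqrt{p(\tau)}\}$. Then $g_1$ is Lipschitz and vanishes outside $[-\tau,\tau]$. On $(0,R)$ we have $|p'|/p\le h$ almost everywhere, as one sees by bounding $\ln p$ by its tangent in the integral defining $U$. Therefore
\[
\norm{g_1(\cdot+t)-g_1}_{L^2}^2\le t^2\norm{g_1'}_{L^2}^2\le\frac{t^2}4\int_{-\tau}^{\tau}h(|z|)^2p(z)\,dz=\frac{t^2}4\int_v^1\frac{dy}{\ell(y)^2}.
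\]
The function $g_2^2$ has total variation $2p(\tau)=v/\ell(v)$. Hence
\[
\norm{g_2(\cdot+t)-g_2}_{L^2}^2\le\norm{g_2^2(\cdot+t)-g_2^2}_{L^1}\le tv/\ell(v).
\]
The sum of these two bounds dominates $H^2(t)$.
\end{proof}

By (a) and (c), the sequence $\omega(1/k)$ decays no faster than $k^{-1}$ and no slower than $k^{-1/2}$. It is $o(k^{-1/2})$ if and only if $\mathcal I=\infty$.

\section{Convergence analysis}\label{sec:conv}

Fix $x$ and let $t=\scp a{x-\hat x}$, so that $\EE t^2=\rho(x)^2$. By symmetry of the noise we may write the observed residual as $t+\eps$. For a slab score $\psi$ we define
\[
M_\psi=\EE\,\psi'(|\eps|),\qquad V_\psi=\EE\,\psi(\eps)^2,\qquad E_\psi(x)=\EE\big[t\,\psi(t+\eps)\big].
\]
The mean slope $M_\psi$ governs the contraction, $V_\psi$ is the injected variance, and $E_\psi(x)$ is the expected progress at $x$.

\begin{lemma}\label{lem:descent}
For every slab score and every $x$,
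\begin{align}
E_\psi(x)&\ge M_\psi\,\rho(x)^2,\label{eq:E1}\\
E_\psi(x)&\ge\EE\big(\psi(t+\eps)-\psi(\eps)\big)^2.\label{eq:E2}
\end{align}
A step~\eqref{eq:step} from $x$ with $0<\eta\le\frac12$ changes the Bregman distance $D$ to $\hat x$ according to
\begin{equation}\label{eq:descent}
\EE D^+\le D-\tfrac\eta2E_\psi(x)+\eta^2V_\psi.
\end{equation}
\end{lemma}

\begin{proof}
Since $\EE\psi(\eps)=0$ and $t$ is independent of $\eps$,
\[
E_\psi(x)=\EE\big[t\,(\psi(t+\eps)-\psi(\eps))\big]=\EE\Big[t^2\int_0^1\psi'(|\theta t+\eps|)\,d\theta\Big].
\]
The function $\psi'(|\cdot|)$ is a mixture of the indicators of the sets $\{|z|>\tau\}$. So~\eqref{eq:anderson} gives~\eqref{eq:E1}. The first equality gives~\eqref{eq:E2}, because $\psi$ is nondecreasing and $1$-Lipschitz.

From~\eqref{eq:E2} we get $\EE\psi(t+\eps)^2\le2E_\psi(x)+2V_\psi$. Now~\eqref{eq:smooth} with $v=\eta\psi(t+\eps)$ yields $\EE D^+\le D-\eta(1-\eta)E_\psi(x)+\eta^2V_\psi$.
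\end{proof}

Suppose first that $p$ is known. For $r>0$, let $\varphi_r$ be the slab score with
\[
\varphi_r'(y)=\min\{1,r^2h(y)^2\}\quad(y>0),\qquad\text{and put}\quad G(r)=M_{\varphi_r}=\int_0^1\min\{1,r^2/\ell(u)^2\}\,du.
\]
By~\eqref{eq:hardy} and Lemma~\ref{lem:hell}(d),
\begin{equation}\label{eq:G}
V_{\varphi_r}\le4r^2G(r),\qquad H^2(r)\le G(r).
\end{equation}
For the second inequality there are three cases. If $\ell(1)\le r$, then $G(r)=1$. If $\ell(v)=r$ for some $v$, use this $v$ in part (d). Otherwise $\ell>r$ everywhere, and we let $v\to0$ in part (d).

\begin{theorem}\label{th:known}
In setting (E), let $x_0^*\in\mathcal R(\bA^\top)$, $x_0=\nabla f^*(x_0^*)$ and $\beta_0>D_f^{x_0^*}(x_0,\hat x)$. Define
\[
r_k=\sqrt{\gamma\beta_k/8},\qquad\beta_{k+1}=\beta_k\big(1-\gamma G(r_k)/8\big),
\]
and perform step $k$ of~\eqref{eq:step} with $\eta=\frac12$ and $\psi=\varphi_{r_k}$. Then, for $\gamma k\ge208$,
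\[
\tfrac12\EE\norm{x_k-\hat x}_2^2\le\EE D_f^{x_k^*}(x_k,\hat x)\le\beta_k\le4^{-\lfloor\gamma k/26\rfloor}\beta_0+\frac C\gamma\,\omega\Big(\frac1{\gamma k}\Big)^2.
\]
\end{theorem}

\begin{proof}
Write $D_k=D_f^{x_k^*}(x_k,\hat x)$. Lemma~\ref{lem:descent}, \eqref{eq:EB} and~\eqref{eq:G} give
\[
\EE D_{k+1}\le\big(1-\gamma G(r_k)/4\big)\EE D_k+r_k^2G(r_k).
\]
So $\EE D_k\le\beta_k$ by induction.

Fix $r>0$ and an integer $l\ge0$. While $r_j$ lies in $(2^lr,2^{l+1}r]$, each step multiplies $r_j^2$ by at most $\exp(-\gamma H^2(2^lr)/8)$. Hence at most $13/(\gamma H^2(2^lr))$ indices $j$ fall into this range. By convexity of $B$,
\[
1/H^2(2^lr)\le1+1/B(2^lr)\le1+2^{-l}/H^2(r).
\]
Summing over $l$, the number of indices with $r_j>r$ is at most
\[
\frac{13}\gamma\Big(\lceil\log_2(r_0/r)\rceil_++\frac2{H^2(r)}\Big).
\]
For $r=\max\{\omega(104/(\gamma k)),\,2^{-\lfloor\gamma k/26\rfloor}r_0\}$ this is at most $3k/4$, so $r_k\le r$. Lemma~\ref{lem:hell}(a) removes the factor $104$ from the argument of $\omega$.
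\end{proof}

The recursion for $\beta_k$ follows the pattern of~\cite{MM,TTL}, with $G(r_k)$ in the role of the stepsize.

For an unknown density we use the following estimate, which covers both settings. The restart with hard thresholding in setting (S) is taken from~\cite{JKT}.

\begin{lemma}\label{lem:run}
The output $y$ of $\Run(x,\psi,\eta,T)$ satisfies
\[
M_\psi\,\EE\rho(y)^2\le\EE E_\psi(y)\le\frac{2\rho(x)^2}{\gamma\eta T}+2\eta V_\psi.
\]
\end{lemma}

\begin{proof}
The initial Bregman distance $D_0$ is at most $\rho(x)^2/\gamma$. In setting (E) this is~\eqref{eq:EB}. In setting (S), the vector $\bar x-\hat x$ has at most $2s$ nonzero entries and $\norm{\bar x-\hat x}_2\le2\norm{x-\hat x}_2$. Therefore
\[
D_0=f(\hat x)\le4e^2s\ln n\,\norm{x-\hat x}_2^2\le\rho(x)^2/\gamma.
\]
Now sum~\eqref{eq:descent} over $T$ steps, divide by $\eta T/2$, and use~\eqref{eq:E1}.
\end{proof}

\section{Estimation of the slabs from the data}\label{sec:adapt}

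The score $\varphi_r$ depends on extreme quantiles of the noise, but we only observe residuals $t+\eps$. A small value of $\rho(x)$ is not enough to read off these quantiles. If $t$ is concentrated on few rows, it can move the quantile at level $u$ by about $\rho(x)/\sqrt u$, which may far exceed $\ell(u)$.

Inequality~\eqref{eq:E2} provides the remedy. A run with the score $S_\tau$ makes the part of the residual beyond $\tau$ close to the same part of the noise. The next quantile can then be estimated, and we can climb through the levels
\[
u_j=16^{-j},\qquad\ell_j=\ell(u_j).
\]
Given thresholds $\tau_0=0,\tau_1,\dots,\tau_j$ with $j\ge1$, we put $\Delta_i=\tau_{i+1}-\tau_i$ and
\begin{equation}\label{eq:psij}
\psi_j=\sum_{i<j}w_iS_{\tau_i},\qquad w_i=\frac{u_j\Delta_i^{-2}}{\sum_{l<j}u_l\Delta_l^{-2}}.
\end{equation}
Since $w_i\le u_j/u_i$, the weights sum to at most $1/15$, so $\psi_j$ is a slab score.

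Algorithm~\ref{alg:main} uses an absolute integer constant $K$, which is fixed in the proof of Theorem~\ref{th:main}. It starts from $x^{\rm in}=\nabla f^*(0)$ with dual variable $0$ in setting (E), and from $x^{\rm in}=0$ in setting (S). The residuals have a continuous law, so the $\Delta_i$ are almost surely nonzero.

\begin{algorithm}[ht]
\caption{Slab Bregman-Kaczmarz method for unknown noise}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a budget of $k$ measurements and the constant $\gamma$.
\STATE Let $J$ be the largest integer with $K^216^J\le\gamma k/2$, and put $K_j=2^{J-j}K$.
\STATE Starting from $x=x^{\rm in}$, repeat $x\gets\Run(x,S_0,\frac12,\lceil8/\gamma\rceil)$ exactly $\lfloor\gamma k/18\rfloor$ times.
\STATE Set $x^{(0)}=x$ and $\tau_0=0$.
\FOR{$j=0,\dots,J-1$}
\STATE $y^{(j)}\gets\Run\big(x^{(j)},S_{\tau_j},1/K_j,\lceil K_j^2/(\gamma u_j)\rceil\big)$
\STATE Sample and measure $K_j/u_{j+1}$ rows. Let $\tau_{j+1}$ be the $(K_j/2)$-th largest of the values $|\scp a{y^{(j)}}-\tilde b|$.
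\STATE $x^{(j+1)}\gets\Run\big(x^{(j)},\psi_{j+1},\frac12,\lceil K/(\gamma u_{j+1})\rceil\big)$, with $\psi_{j+1}$ from~\eqref{eq:psij}
\ENDFOR
\RETURN $x^{(J)}$
\end{algorithmic}
\end{algorithm}

We call $\tau_j$ \emph{accurate} if $Q(u_j)\le\tau_j\le Q(u_j/4)$, that is, if $u_j/4\le U(\tau_j)\le u_j$. The threshold $\tau_0$ is accurate. The error that we aim for at level $j$ is $W_j$, where
\[
W_0=\ell_0,\qquad W_j^2=\frac{u_j}{\Sigma_j},\qquad\Sigma_j=\sum_{i<j}\frac{u_i}{\ell_i^2}\quad(j\ge1).
\]

\begin{lemma}\label{lem:W}
For $j\ge0$ we have $W_j\le4\ell_j$ and $W_j^2\le272\,W_{j+1}^2$. For $j\ge1$ we have $W_j\le16\,\omega(u_j)$.
\end{lemma}

\begin{proof}
The first two claims are immediate for $j=0$, because $W_1=\ell_0/4$. Let $j\ge1$. By~\eqref{eq:ell} we have $\ell_{i+1}\ge\ell_i/16$, and hence
\[
u_j/\ell_j^2\le16\,u_{j-1}/\ell_{j-1}^2\le16\,\Sigma_j.
\]
This gives $W_j^2\le16\ell_j^2$ and $\Sigma_{j+1}\le17\Sigma_j$, which proves the first two claims.

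Moreover, $\int_{u_j}^1\ell(y)^{-2}dy\le\sum_{i<j}u_i/\ell_{i+1}^2\le256\,\Sigma_j$. Lemma~\ref{lem:hell}(d) with $v=u_j$ then gives $H^2(W_j/16)\le u_j/4+u_j/4\le u_j$.
\end{proof}

The next lemma shows that accurate thresholds yield a score with the right balance of slope and variance. The contributions of different levels are almost orthogonal, and this is why no logarithm is lost.

\begin{lemma}\label{lem:score}
If $j\ge1$ and $\tau_0,\dots,\tau_j$ are accurate, then $M_{\psi_j}\ge u_j/4$ and $V_{\psi_j}\le6000\,u_jW_j^2$.
\end{lemma}

\begin{proof}
First, $M_{\psi_j}=\sum_iw_iU(\tau_i)\ge\frac14\sum_iw_iu_i=u_j/4$.

Next, for $i<j$, accuracy together with~\eqref{eq:ell} and~\eqref{eq:spacing} gives
\[
\ell_i/6\le Q(u_i/16)-Q(u_i/4)\le\Delta_i\le Q(u_i/64)-Q(u_i)\le5\ell_i.
\]
For $y>\tau_i$ we have $1/h(y)\le\ell_i$. So $\psi_j'(y)/h(y)\le\sum_iw_i\ell_i\mathbf 1\{y>\tau_i\}$. Also
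\[
\PP\big(|\eps|>\max\{\tau_i,\tau_l\}\big)\le u_{\max\{i,l\}}=4^{-|i-l|}\sqrt{u_iu_l}.
\]
With $\alpha_i=w_i\ell_i\sqrt{u_i}$, inequality~\eqref{eq:hardy} therefore gives
\[
V_{\psi_j}\le4\sum_{i,l<j}4^{-|i-l|}\alpha_i\alpha_l\le\frac{20}3\sum_{i<j}\alpha_i^2\le240\sum_{i<j}w_i^2\Delta_i^2u_i=\frac{240\,u_j^2}{\sum_{l<j}u_l\Delta_l^{-2}}\le\frac{6000\,u_j^2}{\Sigma_j}.\qedhere
\]
\end{proof}

We now show that a small value of the expected progress makes the next threshold accurate.

\begin{lemma}\label{lem:calib}
Condition on the history up to the computation of $y^{(j)}$, and suppose that $\tau_j$ is accurate. Put $E=E_{S_{\tau_j}}(y^{(j)})$. Then $\tau_{j+1}$ fails to be accurate with probability at most
\[
\frac{28}{K_j}+\frac{CE}{u_j\ell_j^2}.
\]
\end{lemma}

\begin{proof}
The new absolute residuals are independent copies of $|t+\eps|$, where $t=\scp a{y^{(j)}-\hat x}$.

By~\eqref{eq:anderson}, the number of residuals above $Q(u_{j+1})$ is binomial with mean at least $K_j$. By Chebyshev's inequality, it is below $K_j/2$ with probability at most $4/K_j$. Outside this event, $\tau_{j+1}\ge Q(u_{j+1})$.

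For the other direction, put $v_0=Q(u_{j+1}/3)$ and $v_1=Q(u_{j+1}/4)$. Then $v_0\ge\tau_j$, and $v_1-v_0\ge\ell_j/192$ by~\eqref{eq:spacing} and~\eqref{eq:ell}. If $|t+\eps|>v_1$ and $|\eps|\le v_0$, then
\[
|S_{\tau_j}(t+\eps)-S_{\tau_j}(\eps)|\ge v_1-v_0.
\]
So~\eqref{eq:E2} and Markov's inequality give
\[
\PP(|t+\eps|>v_1)\le u_{j+1}/3+192^2E/\ell_j^2.
\]
If the last term exceeds $u_{j+1}/24$, the claimed bound is at least one for a suitable $C$. Otherwise, the number of residuals above $v_1$ is binomial with mean at most $3K_j/8$. It reaches $K_j/2$ with probability at most $24/K_j$. Outside this event, $\tau_{j+1}\le v_1$.
\end{proof}

\begin{theorem}\label{th:main}
There are absolute constants $K$ and $C$ with the following property. Let setting (E) or (S) hold, let $p$ be any even log-concave density, and let
\begin{equation}\label{eq:burn}
\gamma k\ge C\ln\big(2+\rho(x^{\rm in})/\sigma\big).
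\end{equation}
Then Algorithm~\ref{alg:main} uses at most $k$ measurements, and with probability at least $4/5$ its output $x$ satisfies
\[
\rho(x)\le C\,\omega\Big(\frac1{\gamma k}\Big).
\]
On this event,
\[
\norm{x-\hat x}_2\le\frac C{\sqrt\gamma}\,\omega\Big(\frac1{\gamma k}\Big)\ \text{ in (E)},\qquad
\norm{x-\hat x}_2\le\frac C{\sqrt\mu}\,\omega\Big(\frac{s\ln n}{\mu k}\Big)\ \text{ in (S)}.
\]
\end{theorem}

\begin{proof}
Let $K\ge8704=16\cdot544$. Once $K$ is fixed, we take the constant in~\eqref{eq:burn} so large that $J\ge1$ and $2^{-\lfloor\gamma k/18\rfloor}\rho(x^{\rm in})^2\le\sigma^2$.

\emph{Step 1: the number of measurements.} The initial runs use at most $(\gamma k/18)(9/\gamma)=k/2$ measurements. Level $j$ uses at most
\[
3K_j^2/(\gamma u_j)=3\cdot4^{-(J-j)}K^216^J/\gamma.
\]
The sum over $j<J$ is at most $K^216^J/\gamma\le k/2$.

\emph{Step 2: the error while the thresholds are accurate.} Let $\mathcal G_j$ be the event that $\tau_0,\dots,\tau_j$ are accurate, and put $e_j=\EE[\rho(x^{(j)})^2\mathbf 1_{\mathcal G_j}]$. We claim that
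\begin{equation}\label{eq:invariant}
e_j\le48000\,W_j^2\qquad(0\le j\le J).
\end{equation}
By Lemma~\ref{lem:run}, each initial run from a point $x$ returns a point $y$ with $\EE\rho(y)^2\le\rho(x)^2/2+\sigma^2$. Hence $e_0\le3\sigma^2\le12W_0^2$.

For the induction step, condition on the history up to $\tau_{j+1}$. On $\mathcal G_{j+1}$, Lemmas~\ref{lem:run} and~\ref{lem:score} bound the conditional mean of $\rho(x^{(j+1)})^2$ by
\[
16\rho(x^{(j)})^2/K+24000\,W_{j+1}^2.
\]
Since $\mathcal G_{j+1}\subset\mathcal G_j$, we get $e_{j+1}\le e_j/544+24000\,W_{j+1}^2$. Now $W_j^2\le272\,W_{j+1}^2$ proves~\eqref{eq:invariant}.

\emph{Step 3: the thresholds stay accurate.} On $\mathcal G_j$, inequality~\eqref{eq:hardy} gives $V_{S_{\tau_j}}\le4u_j\ell_j^2$. By Lemma~\ref{lem:run}, \eqref{eq:invariant} and $W_j\le4\ell_j$,
\[
\EE\big[E_{S_{\tau_j}}(y^{(j)})\mathbf 1_{\mathcal G_j}\big]\le\frac{2u_je_j+8u_j\ell_j^2}{K_j}\le\frac{Cu_j\ell_j^2}{K_j}.
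\]
Lemma~\ref{lem:calib} then gives $\PP(\mathcal G_j\setminus\mathcal G_{j+1})\le C_1/K_j$, with an absolute constant $C_1$ that does not depend on $K$. Since $\sum_{j<J}1/K_j\le1/K$, the choice $K\ge10C_1$ ensures $\PP(\mathcal G_J)\ge9/10$. This fixes $K$.

\emph{Step 4: conclusion.} By~\eqref{eq:invariant}, Markov's inequality and Lemma~\ref{lem:W},
\[
\rho(x^{(J)})\le CW_J\le C\omega(u_J)
\]
with probability at least $4/5$. The choice of $J$ gives $1/(\gamma k)\le u_J\le32K^2/(\gamma k)$. So $\omega(u_J)\le64K^2\omega(1/(\gamma k))$ by Lemma~\ref{lem:hell}(a).

Finally, $\norm{x-\hat x}_2^2\le2\rho(x)^2/\gamma$ in (E), and $\norm{x-\hat x}_2^2\le\rho(x)^2/\mu$ in (S). In (S), one more application of Lemma~\ref{lem:hell}(a) removes the factor $30$.
\end{proof}

Each row can be discarded as soon as it has been used. Apart from a constant number of vectors of length $n$, the algorithm stores only the thresholds, their weights and the $K_j/2=\mathcal O(k^{1/4})$ largest residuals of the current level.

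The confidence can be raised by the usual majority device~\cite{NY}.

\begin{corollary}\label{cor:conf}
Let setting (E) hold, let $0<\delta\le\frac12$, and let $\gamma k\ge C\ln(1/\delta)\ln(2+\rho(x^{\rm in})/\sigma)$. From $k$ measurements, and without knowing $p$, one can compute a point $x$ such that, with probability at least $1-\delta$,
\[
\norm{x-\hat x}_2\le\frac C{\sqrt\gamma}\,\omega\Big(\frac{\ln(1/\delta)}{\gamma k}\Big).
\]
\end{corollary}

\begin{proof}
Run $L=\lceil6\ln(1/\delta)\rceil$ independent copies of Algorithm~\ref{alg:main} with budget $\lfloor k/L\rfloor$ each. By Hoeffding's inequality, with probability at least $1-\delta$ more than half of the outputs lie within the radius $r$ that Theorem~\ref{th:main} gives for this budget. Among the balls that are centered at an output and contain more than half of the outputs, take a smallest one. Its radius is at most $2r$, and it contains an output within $r$ of $\hat x$. So its center is within $3r$ of $\hat x$. Lemma~\ref{lem:hell}(a) gives the stated form.
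\end{proof}

\section{Lower bounds}\label{sec:lower}

Let $Z$ be a standard normal variable. We write $\xi\le_{\rm cx}\zeta$ if $\EE\phi(\xi)\le\EE\phi(\zeta)$ for all convex $\phi$. We use two known results.
\begin{itemize}
\item \emph{Harg\'e's inequality}~\cite{Har}. If $X$ has a log-concave density with respect to the law of a centered Gaussian vector $Y$, then $X-\EE X\le_{\rm cx}Y$.
\item \emph{Fano's inequality}~\cite{DW}. Suppose that every ball of radius $r$ has probability at most $\alpha<1$ under the law of $X$. Then every estimator $\hat X$ satisfies
\begin{equation}\label{eq:fano}
\PP(\norm{\hat X-X}_2\le r)\le\frac{I+\ln2}{\ln(1/\alpha)},
\end{equation}
where $I$ is the mutual information between $X$ and the data.
\end{itemize}
The next lemma bounds the information in one measurement. Its first step, which compares entropies through the convex order, appears for discrete laws in~\cite{Yu}.

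\begin{lemma}\label{lem:info}
Let $\nu>0$ with $H^2(\nu)\le\frac12$, and let $g$ be the density of $\eps+\nu Z$. If $\xi\le_{\rm cx}\nu Z$, then
\[
\EE\,\KL\big(p(\cdot-\xi)\,\|\,g\big)\le128\,H^2(\nu).
\]
\end{lemma}

\begin{proof}
Let $\Ent$ denote differential entropy, and take $\eps$ independent of $\xi$ and $Z$. The density $g$ is positive and log-concave, so $-\ln g$ is convex. The left-hand side therefore equals
\[
-\EE\ln g(\xi+\eps)-\Ent(\eps)\le\Ent(\eps+\nu Z)-\Ent(\eps).
\]
By de Bruijn's identity~\cite[Section~17.7]{CT}, this difference is $\int_0^\nu r\,\mathcal I_r\,dr$, where $\mathcal I_r$ is the Fisher information of $Y=\eps+rZ$.

The score of $Y$ is $-\EE[Z\mid Y]/r$. Hence
\[
r^2\mathcal I_r=\EE\big[\EE[Z\mid Y]^2\big]\le\EE\big[\EE[Z\mid Y,|Z|]^2\big].
\]
Given $|Z|=v$, and with $p_\pm=p(\cdot\mp rv)$, the last expectation is
\[
v^2\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le2v^2H^2(2rv).
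\]
For $r\le\nu$, Lemma~\ref{lem:hell}(b) gives $H^2(2rv)\le(r/\nu)(8v+16v^2)H^2(\nu)$. Since $\EE|Z|^3\le2$ and $\EE Z^4=3$, we obtain $r\,\mathcal I_r\le128\,H^2(\nu)/\nu$. Integration proves the claim.
\end{proof}

We write $\norm b_\pi=(\sum_i\pi_ib_i^2)^{1/2}=\rho(0)$.

\begin{theorem}\label{th:lower}
Let $p$ be even and log-concave. Consider any randomized method that may know $p$, makes $k$ measurements and returns a point $x$.
\begin{enumerate}
\item[(a)] Let $\bA$ have rank $d\ge1$ and rows with $\norm{a_i}_2\le1$, let $f$ be strongly convex, and let $k\ge2d$. The method may choose the rows adaptively. Then there is $b\in\mathcal R(\bA)$ with $\norm b_\pi\le24\sigma$ such that, with probability at least $3/4$, the solution $\hat x$ of~\eqref{eq:PB} satisfies
\[
\norm{x-\hat x}_2\ge c\sqrt d\;\omega(d/k).
\]
\item[(b)] Let the rows be drawn independently and uniformly from $\{-1,1\}^n$, let $n\ge Cs$, and let $k\ge2s\ln(n/s)$. Then there is an $s$-sparse $\hat x$ with $\norm{\hat x}_2\le3\sigma$ such that, with probability at least $3/4$,
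\[
\norm{x-\hat x}_2\ge c\,\omega\big(s\ln(n/s)/k\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Put $\nu=\omega(d/k)$. Let $X$ be a centered Gaussian vector on $\mathcal R(\bA^\top)$ with covariance $\nu^2I$, and let $b=\bA X$. The orthogonal projection of $\hat x$ onto $\mathcal R(\bA^\top)$ is $X$. So it suffices to bound the error in estimating $X$.

Condition on the internal randomness of the method and on the past measurements. The next row $a$ is then fixed. With respect to the prior, the posterior of $X$ has a density proportional to $\prod_jp(\tilde b_j-\scp{a_{i_j}}x)$, which is log-concave in $x$. Let $\bar X$ be the posterior mean. Harg\'e's inequality and $\norm a_2\le1$ give $\scp a{X-\bar X}\le_{\rm cx}\nu Z$.

The conditional mutual information between $X$ and the next measurement is at most the mean divergence of that measurement from any fixed density. We choose $g(\cdot-\scp a{\bar X})$. Lemma~\ref{lem:info} and the chain rule then give $I\le128\,kH^2(\nu)=128\,d$.

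The unit ball of $\RR^d$ has volume at most $(2\pi e/d)^{d/2}$. Hence a ball of radius $c\sqrt d\,\nu$ has prior probability at most $(c\sqrt e)^d$. For small $c$, \eqref{eq:fano} shows that the error is at most $c\sqrt d\,\nu$ with probability at most $1/8$.

Finally, $\EE\norm b_\pi^2\le\nu^2$, so $\norm b_\pi\le4\nu\le24\sigma$ with probability at least $15/16$. With probability at least $13/16$, this bound holds and the error exceeds $c\sqrt d\,\nu$. Some value of $X$ therefore has the required property.

(b) By~\cite[Lemma~4.10]{Mas}, for $n\ge4s$ there is a set $\mathcal V\subset\{0,1\}^n$ of vectors with $s$ ones and pairwise Hamming distance greater than $s/2$ such that $\ln|\mathcal V|\ge\frac15s\ln(n/s)$. Put $\nu=\omega(s\ln(n/s)/(5120k))$, and let $X$ be uniform on $\nu\mathcal V/(2\sqrt s)$. Then $\norm X_2=\nu/2\le3\sigma$, and a ball of radius $\nu/6$ contains at most one possible value of $X$.

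Since $\sign Z=\EE[\sqrt{\pi/2}\,Z\mid\sign Z]$, Jensen's inequality gives $\scp aX\le_{\rm cx}\nu Z$ for each fixed value of $X$. Lemma~\ref{lem:info}, with $g$ as the reference density for each measurement, gives
\[
I\le128\,kH^2(\nu)\le\tfrac18\ln|\mathcal V|.
\]
If $n/s$ is large enough, then also $\ln2\le\frac18\ln|\mathcal V|$. By~\eqref{eq:fano}, the error exceeds $\nu/6$ with probability at least $3/4$. Lemma~\ref{lem:hell}(a) removes the factor $5120$.
\end{proof}

Define the \emph{minimax error} as the infimum of all $r$ for which some method that knows $p$ achieves $\norm{x-\hat x}_2\le r$ with probability at least $1/2$, on every admissible instance with $\norm b_\pi\le24\sigma$.

\begin{corollary}\label{cor:minimax}
Let $p$ be even and log-concave.
\begin{enumerate}
\item[(a)] Let $\norm{a_i}_2\le1$, $\EE[aa^\top]\succeq I/(\kappa n)$ and $k\ge C\kappa n$. Then the minimax error lies between $c\sqrt n\,\omega(n/k)$ and $C\kappa^{3/2}\sqrt n\,\omega(n/k)$.
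\item[(b)] For independent uniform sign rows and $s$-sparse solutions, with $s\le\sqrt n$, $n\ge C$ and $k\ge Cs\ln n$, the minimax error lies between $c\,\omega(s\ln n/k)$ and $C\,\omega(s\ln n/k)$.
\end{enumerate}
In both cases Algorithm~\ref{alg:main} attains the upper bound without knowing $p$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{th:main} with $f=\frac12\norm\cdot_2^2$ and $\gamma=1/(\kappa n)$ in (a), and with $\mu=1$ in (b). In both cases $x^{\rm in}=0$, so~\eqref{eq:burn} holds. Then combine Theorem~\ref{th:lower} with Lemma~\ref{lem:hell}(a).
\end{proof}

This answers the question of~\cite{TTL} for symmetric log-concave noise. Fix a nonzero matrix and a function $f$ in setting (E). If $\mathcal I=\infty$, then Corollary~\ref{cor:conf} and Lemma~\ref{lem:hell}(c) give an error of order $o(k^{-1/2})$ at every fixed confidence level. If $\mathcal I<\infty$, then Theorem~\ref{th:lower}(a) shows that no method achieves this uniformly over bounded right-hand sides.

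\begin{remark}
In the residual norm, the conditioning can be removed by preconditioning. Let $\bA$ be any matrix of full column rank. By the Kiefer-Wolfowitz theorem~\cite{KW}, there are sampling probabilities, some of which may vanish, such that $\Gamma=\EE[aa^\top]$ is invertible and $a_i^\top\Gamma^{-1}a_i\le n$ for all $i$. The change of variables $a\mapsto(n\Gamma)^{-1/2}a$ gives $\kappa=1$ and turns the Euclidean error into $\sqrt n\,\rho$. For these probabilities and $k\ge Cn$, the minimax value of $\rho$ is thus of order $\omega(n/k)$. The price is $\mathcal O(n^2)$ work per step.
\end{remark}

\begin{remark}\label{rem:sym}
If the density is unknown, zero mean cannot replace symmetry. Let $m=n=1$ and $\bA=1$. Let the measurements have a density proportional to $e^{\theta z}$ on $[-1,1]$, with $\theta\in\{0,k^{-1/2}\}$, and let $\hat x$ be their mean. In both cases the noise is centered and log-concave, with $\omega(u)\asymp u$.

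The two values of $\hat x$ differ by at least $k^{-1/2}/4$. The Kullback-Leibler divergence between the two laws of $k$ measurements is $k\ln(\sinh\theta/\theta)\le1/6$, where $\theta=k^{-1/2}$. By Pinsker's inequality, every method has error at least $k^{-1/2}/8$ with probability at least $1/3$ in one of the two cases.
\end{remark}

\section{Conclusion}\label{sec:concl}

For independent noise with a common symmetric log-concave density, the rate of exact recovery is the Hellinger modulus of that density. It improves on $k^{-1/2}$ exactly when the Fisher information is infinite. The Bregman-Kaczmarz method reaches this rate once hyperplanes are replaced by slabs, and the slabs can be learned from the residuals at the cost of an absolute factor. The resulting bounds are minimax optimal for well-conditioned systems, and for sparse recovery from random sign equations with $s\le\sqrt n$.

Several limitations remain. The method needs a valid constant $\gamma$. For ill-conditioned matrices, the upper and lower bounds on the Euclidean error differ by a power of $\kappa$. The constants in Algorithm~\ref{alg:main} were chosen for the proof and are large, and we report no numerical experiments. We also leave open the case of unknown noise laws that differ between rows, and that of densities with interior singularities, which can allow rates faster than $k^{-1}$.

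\begin{thebibliography}{99}\small
\bibitem{BCL} K. Ball, E. A. Carlen and E. H. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. \emph{Invent. Math.} 115, 1994.
\bibitem{BCC} E. Battaglia, J.-F. Cai, J. Chen, A. Ma, D. Needell and T. Wu. Quantile randomized Kaczmarz for streaming linear systems with Massart noise. arXiv:2608.27968, 2026.
\bibitem{Bic} P. J. Bickel. On adaptive estimation. \emph{Ann. Statist.} 10, 1982.
\bibitem{CV} S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. arXiv:2502.05730, 2025.
\bibitem{CT} T. M. Cover and J. A. Thomas. \emph{Elements of Information Theory}, 2nd edition. Wiley, 2006.
\bibitem{DL} D. L. Donoho and R. C. Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.} 19, 1991.
\bibitem{DW} J. C. Duchi and M. J. Wainwright. Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669, 2013.
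\bibitem{FKXS} O. Y. Feng, Y.-C. Kao, M. Xu and R. J. Samworth. Optimal convex $M$-estimation via score matching. arXiv:2403.16688, 2024.
\bibitem{HNRS} J. Haddock, D. Needell, E. Rebrova and W. Swartworth. Quantile-based iterative methods for corrupted systems of linear equations. \emph{SIAM J. Matrix Anal. Appl.} 43, 2022.
\bibitem{Har} G. Harg\'e. A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces. \emph{Probab. Theory Related Fields} 130, 2004.
\bibitem{IH} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{JKT} A. Juditsky, A. Kulunchakov and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. \emph{Inf. Inference} 12, 2023.
\bibitem{Kac} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A} 35, 1937.
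\bibitem{KXZ} Y.-C. Kao, M. Xu and C.-H. Zhang. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. \emph{Conference on Learning Theory}, 2024.
\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 1960.
\bibitem{LSW} D. A. Lorenz, F. Sch\"opfer and S. Wenger. The linearized Bregman method via split feasibility problems: analysis and generalizations. \emph{SIAM J. Imaging Sci.} 7, 2014.
\bibitem{MM} N. F. Marshall and O. Mickelin. An optimal scheduled learning rate for a randomized Kaczmarz algorithm. \emph{SIAM J. Matrix Anal. Appl.} 44, 2023.
\bibitem{Mas} P. Massart. \emph{Concentration Inequalities and Model Selection}. Lecture Notes in Mathematics 1896, Springer, 2007.
\bibitem{Nee} D. Needell. Randomized Kaczmarz solver for noisy linear systems. \emph{BIT} 50, 2010.
\bibitem{NY} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
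\bibitem{PT} B. T. Polyak and Ya. Z. Tsypkin. Adaptive estimation algorithms: convergence, optimality, stability. \emph{Autom. Remote Control} 40, 1979.
\bibitem{Pow} A. M. Powell. Mean squared error bounds for the Rangan-Goyal soft thresholding algorithm. \emph{Appl. Comput. Harmon. Anal.} 29, 2010.
\bibitem{PW} A. M. Powell and J. T. Whitehouse. Error bounds for consistent reconstruction: random polytopes and coverage processes. \emph{Found. Comput. Math.} 16, 2016.
\bibitem{Pre} A. Pr\'ekopa. On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34, 1973.
\bibitem{RG} S. Rangan and V. K. Goyal. Recursive consistent estimation with bounded noise. \emph{IEEE Trans. Inform. Theory} 47, 2001.
\bibitem{Sac} J. Sacks. An asymptotically efficient sequence of estimators of a location parameter. \emph{Ann. Statist.} 3, 1975.
\bibitem{SL} F. Sch\"opfer and D. A. Lorenz. Linear convergence of the randomized sparse Kaczmarz method. \emph{Math. Program.} 173, 2019.
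\bibitem{SR} S. Shvaiko and E. Rebrova. Beyond the error horizon: averaged quantile Kaczmarz methods for corrupted and noisy linear systems. arXiv:2611.21926, 2026.
\bibitem{Sto} C. J. Stone. Adaptive maximum likelihood estimators of a location parameter. \emph{Ann. Statist.} 3, 1975.
\bibitem{SV} T. Strohmer and R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
\bibitem{TMT} L. Tondji, A. A. Mahamat and I. Tondji. Accelerated exact recovery from noisy data via averaging and noise-aware adaptive Bregman-Kaczmarz. arXiv:2607.16003, 2026.
\bibitem{TTL} L. Tondji, I. Tondji and D. Lorenz. Adaptive Bregman-Kaczmarz: an approach to solve linear inverse problems with independent noise exactly. arXiv:2309.06186, 2023.
\bibitem{YN} Y. Yi and M. Neykov. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. \emph{Bernoulli} 30, 2024.
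\bibitem{Yu} Y. Yu. On the entropy of compound distributions on nonnegative integers. \emph{IEEE Trans. Inform. Theory} 55, 2009.
\end{thebibliography}

\end{document}
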